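\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ld}{\mathcal{L}_{g,d}}
\newcommand{\Lt}{\tilde{\mathcal{L}}_{g,d}}
\newcommand{\Lu}{\mathcal{L}_{g,u}}

\title{A Comparison Approach to the $\mathcal{H}_\infty$ Performance of\\ Leader-Follower Consensus under Edge Addition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Pirani, Sandberg and Johansson on how adding edges to a directed tree changes the $\mathcal{H}_\infty$ norm of leader-follower consensus. Along a path whose vertices after the first have in-degree one, forward edges lower the norm and backward edges raise it. The proof substitutes the steady state of the old network into the equations of the new one. It treats any number of forward edges, or any number of backward edges, at once. The in-degree condition is used in the original proof but is missing from the original statement, and we show by examples that it cannot be omitted. We also derive the general bounds of the same paper directly, correct its inequality between directed and undirected trees, and discuss a vehicle platoon.
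\end{abstract}

\section{Introduction}

The $\mathcal{H}_\infty$ norm is a standard measure of how strongly a dynamical system can amplify a disturbance. When the system is a large network, one would like to read this measure from the graph and to predict whether a new link will help. For leader-follower consensus on undirected graphs, the question concerns the smallest eigenvalue of the grounded Laplacian \cite{PS,PSFS}. On directed graphs, the theory of positive systems \cite{Rantzer} has been applied to leader selection \cite{DCJ}. Edge modifications have been studied for their effect on convergence rates \cite{ZCM} and on other performance measures \cite{SM,LA}.

Pirani, Sandberg and Johansson \cite{PSJ} gave a graph-theoretic treatment of the directed case. They do not single out a main theorem. We take it to be their final and most involved result, \cite[Theorem 12]{PSJ}. It says that, along a leader-rooted path of a tree, non-interfering forward edges decrease the $\mathcal{H}_\infty$ norm and an edge that closes a cycle increases it. Their proof, the only one we know, computes a block of the inverse grounded Laplacian, applies the Sherman--Morrison formula, determines the sign of the update, and tracks the columns altered by each edge.

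We retain from \cite{PSJ} the idea of comparing the two inverses entrywise, but we compute neither of them. The old steady state turns out to be a supersolution or a subsolution for the new network, and the classical comparison principle for M-matrices \cite{BP} finishes the argument. Our contributions are as follows.
\begin{enumerate}
\item We prove the edge-addition theorem in this way, for paths whose vertices after the first have in-degree one. This includes every case covered by the proof in \cite{PSJ}. To compare with the original network, we need neither a tree nor non-interference, provided that every follower is reachable from a leader.
\item We show that, without the in-degree condition, both assertions of \cite[Theorem 12]{PSJ} fail for some trees with several leaders. Thus the theorem cannot be proved in its literal wording.
\item We give direct proofs of \cite[Theorems 2, 3 and 6]{PSJ} in full, by specializing classical quadratic-form arguments. The remaining theorem, \cite[Theorem 8]{PSJ}, contains an upper bound that is false in general. We give a counterexample and prove the bound under a degree condition.
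\end{enumerate}

Sections \ref{sec:not} and \ref{sec:prob} set up the notation and the model. The main proof is in Section \ref{sec:edges}. Section \ref{sec:bounds}, which is independent of it, treats the other theorems of \cite{PSJ}. Section \ref{sec:platoon} considers platoons, and Section \ref{sec:summary} is a summary.

\section{Notations and Definitions}\label{sec:not}

Let $\mathcal{G}_d=\{\mathcal{V},\mathcal{E}\}$ be an unweighted digraph without loops or pairs of opposite edges, and let $\mathcal{G}_u$ be the graph obtained by ignoring directions. The pair $(v_j,v_i)$ is an edge from $v_j$ to $v_i$. The vertices consist of a nonempty set $\mathfrak{S}$ of \emph{leaders}, which have no incoming edges, and a nonempty set $\mathfrak{F}=\{v_1,\dots,v_m\}$ of \emph{followers}. A follower $v_i$ has neighbor set $\aleph_i=\{v_j:(v_j,v_i)\in\mathcal{E}\}$, in-degree $\Delta_i=|\aleph_i|$, out-degree $\delta_i$, and $\Gamma_i=|\aleph_i\cap\mathfrak{S}|$ leader neighbors.

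Vectors are indexed by the followers and are \emph{extended by zero on the leaders}. With this convention, the grounded Laplacian $\Ld$ and its symmetric, undirected counterpart $\Lu$ are given by
\begin{equation}\label{eq:L}
(\Ld x)_i=\sum_{v_j\in\aleph_i}(x_i-x_j),\qquad
x^T\Lu x=\sum_{(v_j,v_i)\in\mathcal{E}}(x_i-x_j)^2 .
\end{equation}
We write $\lambda_1$ for the smallest eigenvalue, $\sigma_1$ for the smallest singular value, $\mathbf{e}_i$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Inequalities and absolute values are entrywise. If $Q\ge0$, then $|Qw|\le Q|w|$, so $\|Q\|$ is attained at a non-negative unit vector. Hence
\begin{equation}\label{eq:mono}
0\le Q\le P\quad\Longrightarrow\quad\|Q\|\le\|P\|.
\end{equation}

\section{Problem Statement}\label{sec:prob}

The leaders hold constant states, and each follower obeys
\begin{equation}\label{eq:dyn}
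\dot\psi_i(t)=\sum_{v_j\in\aleph_i}\bigl(\psi_j(t)-\psi_i(t)\bigr)+w_i(t),
\end{equation}
where $w_i$ is a disturbance. The transfer function from the disturbances to the follower states is $G(s)=(sI+\Ld)^{-1}$, and we study $\|G\|_{\infty,d}=\sup_{\operatorname{Re}s=0}\|G(s)\|$. Replacing $\Ld$ by $\Lu$ defines $\|G\|_{\infty,u}$. As in \cite{PSJ}, we impose the following condition.

\medskip
\noindent\textbf{Assumption 1:} Each follower is the end of a directed path that starts at a leader.
\medskip

The next lemma collects standard facts \cite{BP,Rantzer}, of the kind that \cite{PSJ} quotes as background. We include the proof for completeness.

\begin{lemma}\label{lem:basic}
Under Assumption 1, $M=\Ld^{-1}$ exists, $M\ge0$, and $\|G\|_{\infty,d}=\|M\|=1/\sigma_1(\Ld)$. Moreover, $M_{ii}\ge1/\Delta_i$, and $M_{ij}>0$ for each edge $(v_j,v_i)$ between followers.
\end{lemma}

\begin{proof}
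Suppose that $\Ld x\ge0$ and that $x$ has a negative minimum. By \eqref{eq:L}, all neighbors of a minimizing follower are minimizers. Following a path back to a leader, where $x$ vanishes, gives a contradiction. Thus $\Ld x\ge0$ implies $x\ge0$, so $\Ld$ is invertible and $M\ge0$. The claims on the entries follow from $\Ld M=I$, which reads $\Delta_iM_{ij}=I_{ij}+\sum_{v_k\in\aleph_i\cap\mathfrak{F}}M_{kj}$.

Now let $(sI+\Ld)x=w$ with $\operatorname{Re}s\ge0$. Since $|s+\Delta_i|\ge\Delta_i$, the triangle inequality gives $\Ld|x|\le|w|$, and so $|x|\le M|w|$. Hence $G(s)$ exists and $\|G(s)\|\le\|M\|=\|G(0)\|$.
\end{proof}

For a connected undirected graph, the same proof gives $\|G\|_{\infty,u}=1/\lambda_1(\Lu)$.

\section{Effect of Additional Edges on the System $\mathcal{H}_\infty$ Norm}\label{sec:edges}

In this section, we prove the main result, specialize it to trees, and examine its hypothesis. A tilde refers to the network with the additional edges.

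\subsection{Forward and Backward Edges}

\begin{definition}[Chains]
A \emph{chain} of $\mathcal{G}_d$ is a directed path of followers in which each vertex after the first has in-degree one in $\mathcal{G}_d$. A new edge is \emph{forward} if it goes from the first to the last vertex of some chain, and \emph{backward} if it goes from the last to the first.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\mathcal{G}_d$ satisfy Assumption 1, and add a nonempty set $\mathcal{E}^+$ of new edges.
\begin{enumerate}
\item[(a)] If all of them are forward, then $\|\tilde G\|_{\infty,d}\le\|G\|_{\infty,d}$.
\item[(b)] If all of them are backward, then $\|\tilde G\|_{\infty,d}\ge\|G\|_{\infty,d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both networks satisfy Assumption 1. Take any $w\ge0$ and let $x=Mw$. If $v_p$ is the only neighbor of $v_k$, then row $k$ of $\Ld x=w$ reads $x_k-x_p=w_k\ge0$. Thus $x$ is non-decreasing along every chain. By \eqref{eq:L},
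\[
\Lt\,x=w+\sum_{(v_j,v_i)\in\mathcal{E}^+}(x_i-x_j)\,\mathbf{e}_i ,
\]
which is $\ge w$ in case (a) and $\le w$ in case (b). Multiplying by $\tilde M\ge0$ gives $Mw\ge\tilde Mw$ and $Mw\le\tilde Mw$, respectively. Since $w\ge0$ was arbitrary, $M\ge\tilde M$ in case (a) and $M\le\tilde M$ in case (b). Now apply \eqref{eq:mono} and Lemma \ref{lem:basic}.
\end{proof}

The proof in \cite{PSJ} also ends with a weak inequality. Strictness follows from a standard irreducibility argument; compare \cite[Lemmas 6 and 7]{DCJ}.

\begin{corollary}\label{cor:strict}
If the followers induce a connected subgraph of $\mathcal{G}_u$, both inequalities in Theorem \ref{thm:main} are strict.
\end{corollary}

\begin{proof}
Name the distinct matrices $M$ and $\tilde M$ as $Q\le P$, and suppose that $\|Q\|=\|P\|$. Choose a unit vector $w\ge0$ with $\|Qw\|=\|Q\|$. Since $0\le Qw\le Pw$, we get $Qw=Pw$ and $P^TPw=\|P\|^2w$. For each edge $(v_j,v_i)\in\mathcal{E}$ between followers, Lemma \ref{lem:basic} gives $(P^TP)_{ji}=(P^TP)_{ij}\ge P_{ii}P_{ij}>0$, so $w_i>0$ if and only if $w_j>0$. By connectivity, all entries of $w$ are positive. Then $(P-Q)w=0$ forces $P=Q$, a contradiction.
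\end{proof}

\subsection{Directed Trees}

In the terminology of \cite{PSJ}, a \emph{leader-rooted path} is a directed path of followers $v_1,\dots,v_r$ with $\Gamma_1\ge1$, $\Delta_r=1$ and $\delta_r=0$. New edges $(v_a,v_b)$ with $a<b$ are \emph{non-interfering} if their index intervals $(a,b]$ are pairwise disjoint. We now obtain \cite[Theorem 12]{PSJ}, with its implicit hypothesis written out.

\begin{corollary}\label{cor:tree}
Let $\mathcal{G}_d$ satisfy Assumption 1, let the followers induce a tree, and let $v_1,\dots,v_r$ be a leader-rooted path with
\begin{equation}\label{eq:deg}
\Delta_2=\dots=\Delta_r=1 .
\end{equation}
If non-interfering edges $(v_a,v_b)$ with $a<b$ are added along this path in any order, the system $\mathcal{H}_\infty$ norm strictly decreases at every step. If instead an edge $(v_b,v_a)$ with $a<b$ is added, closing a directed cycle, the norm strictly increases.
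\end{corollary}

\begin{proof}
By \eqref{eq:deg}, every subpath is a chain. Adding $(v_a,v_b)$ changes only the in-degree of $v_b$, and $b$ lies in none of the other intervals, so the remaining edges are still forward. Hence Corollary \ref{cor:strict} applies at each step. It also applies to the backward edge $(v_b,v_a)$.
\end{proof}

Non-interference serves only to give a decrease at \emph{every step}, which can fail otherwise \cite[Fig.~6(b)]{PSJ}. By Corollary \ref{cor:strict}, any nonempty set of forward edges improves on the original tree.

Condition \eqref{eq:deg} is automatic when there is one leader and $\mathcal{G}_u$ is a tree, since the $m$ edges must then enter $m$ different followers. In general, it is implied by a step of the proof in \cite{PSJ}, which takes the block of $M$ on the path to be the lower triangular matrix of ones. Indeed, $\Ld$ is triangular in a topological order, so $M_{kk}=1/\Delta_k$, and that step forces $\Delta_k=1$ on the whole path. The following example shows that neither assertion holds without a condition of this kind.

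\begin{example}\label{ex:edges}
In both networks below, each leader is attached to exactly one follower, so $\mathcal{G}_u$ is a tree. We use the standard bound of $\|M\|^2$ by the largest row sum times the largest column sum of $|M|$.

(a) Take the path $v_1\to v_2\to v_3$ with $(\Gamma_1,\Gamma_2,\Gamma_3)=(1,19,0)$, and add $(v_1,v_3)$. Then
\[
M=\frac1{20}\begin{bmatrix}20&0&0\\1&1&0\\1&1&20\end{bmatrix},\qquad
\tilde M\mathbf{e}_1=\frac1{40}\begin{bmatrix}40\\2\\21\end{bmatrix}.
\]
Thus $\|M\|^2\le(22/20)^2<5/4<\|\tilde M\|^2$. The new edge closes no directed cycle, yet the norm increases.

(b) Take the path $v_1\to v_2\to v_3\to v_4$ with $(\Gamma_1,\dots,\Gamma_4)=(1,0,19,0)$, and add $(v_3,v_1)$. Then
\[
M\mathbf{e}_1=\frac1{20}\begin{bmatrix}20\\20\\1\\1\end{bmatrix},\qquad
\tilde M=\frac1{39}\begin{bmatrix}20&1&1&0\\20&40&1&0\\1&2&2&0\\1&2&2&39\end{bmatrix}.
\]
Thus $\|\tilde M\|^2\le61\cdot45/39^2<2<\|M\|^2$. The new edge closes a directed cycle, yet the norm decreases.
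\end{example}

\section{Bounds and Relations for Directed and Undirected Networks}\label{sec:bounds}

In this section, we treat the other four theorems of \cite{PSJ}, starting from \eqref{eq:L}.

\subsection{Undirected Networks}

Let $\partial X$ be the set of edges with exactly one end in $X$, and let $\mathcal{C}(v)=\sum_{u\in\mathcal{V}}\operatorname{dist}(u,v)$. Let $\Gamma_{\min}$ and $\Gamma_{\max}$ be the extreme values of $\Gamma_i$. For the bound involving $\mathcal{C}$, a familiar path argument for Poincar\'e inequalities \cite{DS} replaces the estimates on the inverse used in \cite{PSJ}. The other bounds and their proofs go back to \cite{PS,PSFS}.

\begin{theorem}[{\cite[Theorem 2]{PSJ}}]\label{thm:und}
Let $\mathcal{G}_u$ be any connected undirected graph with leader set $\mathfrak{S}$, and let $v\in\mathfrak{S}$. Let $x\ge0$ be an eigenvector for $\lambda=\lambda_1(\Lu)$ with largest entry $1$ and smallest entry $x_{\min}$ over the followers. Then
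\[
\max\Bigl\{\frac1{\mathcal{C}(v)},\ \Gamma_{\min},\ \frac{|\partial\mathfrak{S}|}{m}x_{\min}\Bigr\}
\le\lambda\le\min_{\emptyset\ne X\subseteq\mathfrak{F}}\frac{|\partial X|}{|X|}
\le\frac{|\partial\mathfrak{S}|}{m}\le\Gamma_{\max}.
\]
\end{theorem}

\begin{proof}
Write $x_i$ as the sum of the increments of $x$ along a shortest path from $v$. Cauchy--Schwarz and \eqref{eq:L} give $x_i^2\le\operatorname{dist}(v_i,v)\,\lambda\|x\|^2$, and summing over $i$ gives $1\le\mathcal{C}(v)\lambda$. Keeping only the edges at leaders in \eqref{eq:L} gives $\lambda\|x\|^2\ge\sum_i\Gamma_ix_i^2\ge\Gamma_{\min}\|x\|^2$. Summing the rows of $\Lu x=\lambda x$ gives $\lambda m\ge\lambda\sum_ix_i=\sum_i\Gamma_ix_i\ge|\partial\mathfrak{S}|x_{\min}$.

The indicator vector of $X$ has Rayleigh quotient $|\partial X|/|X|$. For $X=\mathfrak{F}$, this equals $|\partial\mathfrak{S}|/m$, the mean of the $\Gamma_i$.
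\end{proof}

\subsection{General and Balanced Digraphs}

In \cite{PSJ}, the next two statements rest on Johnson's singular value bound \cite{Johnson} and on a separate lemma about symmetric parts. We keep the underlying idea of passing to the symmetric part, which here amounts to one scalar identity. The test vectors for the upper bounds are those of \cite{PSJ}.

\begin{theorem}[{\cite[Theorems 3 and 6]{PSJ}}]
Under Assumption 1,
\[
\max\Bigl\{0,\ \min_i\frac{\Delta_i-\delta_i+\Gamma_i}{2}\Bigr\}
\le\sigma_1(\Ld)\le
\min\Bigl\{\Bigl(\frac1m\sum_i\Gamma_i^2\Bigr)^{1/2},\ \min_i(\Delta_i^2+\delta_i)^{1/2}\Bigr\}.
\]
If the subgraph of followers is balanced, that is, $\Delta_i-\Gamma_i=\delta_i$ for all $i$, then $\|G\|_{\infty,d}\le2\|G\|_{\infty,u}$.
\end{theorem}

\begin{proof}
Choose a real unit vector $x$ with $\|\Ld x\|=\sigma_1(\Ld)$. Summing $2x_i(x_i-x_j)=(x_i-x_j)^2+x_i^2-x_j^2$ over the edges $(v_j,v_i)$ yields
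\[
2\sigma_1(\Ld)\ge2x^T\Ld x=x^T\Lu x+\sum_i(\Delta_i-\delta_i)x_i^2 .
\]
The lower bound follows from $x^T\Lu x\ge\sum_i\Gamma_ix_i^2$. In the balanced case, the last sum is non-negative, so $2\sigma_1(\Ld)\ge\lambda_1(\Lu)$. The upper bounds follow from $\|\Ld\mathbf{1}\|^2=\sum_i\Gamma_i^2$ and $\|\Ld\mathbf{e}_i\|^2=\Delta_i^2+\delta_i$.
\end{proof}

\subsection{Directed and Undirected Trees}

When the followers induce a tree, \cite[Theorem 8]{PSJ} asserts that $1/\min_i\Delta_i\le\|G\|_{\infty,d}\le\|G\|_{\infty,u}^{1/2}$, with equality on the right for one leader. The upper bound can fail by an arbitrarily large factor.

\begin{example}
Let one follower send an edge to each of $k\ge1$ others, and give every follower its own leader. Then $\Lu$ is the identity plus the Laplacian of a star, so $\|G\|_{\infty,u}=1$. The column of $M$ belonging to the center is $(1,\frac12,\dots,\frac12)^T$, so $\|G\|_{\infty,d}^2\ge1+k/4$. Merging the leaders into one changes neither matrix. Hence the equality for one leader also needs a further hypothesis, for instance that the whole of $\mathcal{G}_u$ is a tree.
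\end{example}

The lower bound is correct and needs no tree. The upper bound holds under a degree condition.

\begin{theorem}\label{thm:sqrt}
Under Assumption 1, $\|G\|_{\infty,d}\ge1/\min_i\Delta_i$. Suppose in addition that each follower has at most one follower among its neighbors, and that
\begin{equation}\label{eq:cond}
\Gamma_i(\Delta_i-1)\ge\sum_{k:\,(v_i,v_k)\in\mathcal{E}}\Gamma_k\qquad\text{for all }v_i\in\mathfrak{F}.
\end{equation}
Then $\|G\|_{\infty,d}\le\|G\|_{\infty,u}^{1/2}$. Equality holds if all $\Delta_i=1$, and in particular if $\mathcal{G}_u$ is a tree with one leader.
\end{theorem}

\begin{proof}
The first claim is $\|M\|\ge M_{ii}\ge1/\Delta_i$. Let $x$ be real. If $v_k$ has a follower neighbor $v_p$, then $\Delta_k=\Gamma_k+1$, and $2x_k(x_k-x_p)\ge x_k^2-x_p^2$ gives
\[
(\Ld x)_k^2=(x_k-x_p+\Gamma_kx_k)^2\ge(x_k-x_p)^2+\Gamma_kx_k^2+\Gamma_k(\Delta_k-1)x_k^2-\Gamma_kx_p^2 .
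\]
Otherwise $\Delta_k=\Gamma_k$ and $(\Ld x)_k^2=\Gamma_kx_k^2+\Gamma_k(\Delta_k-1)x_k^2$. Summing over $k$ and using \eqref{eq:cond}, we get $\|\Ld x\|^2\ge x^T\Lu x$, so $\sigma_1(\Ld)^2\ge\lambda_1(\Lu)$. If all $\Delta_i=1$, the two quadratic forms coincide by \eqref{eq:L}, as observed in \cite{PSJ}.
\end{proof}

\section{Application: Additional Links in a Vehicle Platoon}\label{sec:platoon}

In the velocity tracking model of \cite[Section 6]{PSJ}, the vehicle velocities obey \eqref{eq:dyn}. Suppose that a reference vehicle is followed by $v_1,\dots,v_m$, each listening only to its predecessor. Theorems \ref{thm:und} and \ref{thm:sqrt} give $\|G\|_{\infty,d}\le\sqrt{m(m+1)/2}$.

The followers form a single chain. By Corollary \ref{cor:strict}, every nonempty set of new links on which followers listen to followers further ahead strictly lowers the norm. Likewise, every nonempty set on which they listen to followers behind strictly raises it. For example, it always helps to let each $v_i$ with $i\ge3$ listen to $v_{i-2}$ as well. For $m\ge4$ these links interfere, so this design lies outside \cite[Theorem 12]{PSJ}.

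\section{Summary}\label{sec:summary}

The steady state under a non-negative disturbance is non-decreasing along every chain. Substituting it into the enlarged network proves the edge-addition theorem of \cite{PSJ} under the in-degree condition on which the original proof relies, and Example \ref{ex:edges} shows that this condition cannot be dropped. The argument needs no formula for an inverse and treats overlapping edges together. It does not decide the effect of adding forward and backward edges at the same time, which is a natural next question.

\end{document}
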